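# A Characterization of Competitive Smoothed Online Convex Optimization with Memory and Feedback Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which symmetric convex memory costs of polynomial growth admit a competitive online algorithm. We consider Smoothed Online Convex Optimization (SOCO) in $\mathbb R^n$ with arbitrary convex hitting costs and constraints, and with a time-varying cost that couples $p+1$ consecutive actions. The model includes linear dynamics and feedback delay. We prove that one explicit number, the *braking ratio* $\Gamma$, equals the optimal competitive ratio up to a factor polynomial in $np$. The upper bound is attained by a single deterministic algorithm, Recursive Scale Search (RSS), which needs no strong convexity, smoothness, homogeneity or knowledge of future costs. The same number is the price of robustifying machine learning (ML) predictions: the best consistency compatible with finite robustness is $\Theta(\Gamma)$, with constants independent of $n$.

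## 1 Introduction

In SOCO, an agent pays a convex hitting cost for each action and a switching cost that links it to earlier actions. Applications call for many kinds of switching costs, involving dynamics, memory and delayed observations. Li, Yang, Wierman and Ren [1] showed how to protect ML predictions in such settings. Their method needs a competitive expert algorithm, and it assumes squared switching costs and strongly convex, smooth hitting costs. They ask about relaxing these assumptions and about extensions to convex body chasing.

Behind these questions is a more basic one: *when does a competitive algorithm exist, and how good can it be?* The two main theories answer it in special cases. One uses Steiner points and requires the switching cost $\|x_t-x_{t-1}\|$ [4, 5]. The other uses proximal steps and requires quadratic structure [7, 8, 9].

**Contributions.** We answer the question for all symmetric convex memory costs of polynomial growth. Suppose that a deviation is built up over time and must then be stopped abruptly. The braking ratio $\Gamma$ is the largest ratio between the cost of stopping and the cost of building up. It is an easy lower bound, because the adversary needs only one surprise to exploit it.

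Our main result (Theorem 4.1) is that arbitrarily many surprises, using arbitrary convex functions, are worse by at most a factor polynomial in $np$. In particular, a competitive algorithm exists if and only if $\Gamma<\infty$. Randomization and advance knowledge of the memory costs help by at most a polynomial factor. We then show that $\Gamma$ also determines how closely a robust algorithm can follow ML predictions (Theorem 4.2).

## 2 Related Work

Friedman and Linial [2] introduced convex body chasing. Bubeck, Lee, Li and Sellke [3] gave an exponential competitive ratio, which was improved to $O(n)$ [4, 5]. Christianson [6] proved a matching lower bound in every norm. All these results concern the cost $\|x_t-x_{t-1}\|$.

For squared Euclidean switching costs and strongly convex hitting costs, competitive algorithms are known with one-step memory [7], structured memory [8], and delay with nonlinear memory [9]. Other results cover quadratic growth [10], linear-quadratic control [11], and switching costs dominated by the hitting costs [12]. In their own settings these bounds are sharper than ours. To our knowledge, no earlier work gives a necessary and sufficient condition for general convex memory costs.

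ML-augmented algorithms for metric switching costs appear in [13, 14, 15]. Rutten et al. [15] show that squared switching costs rule out nontrivial consistency under finite robustness. Our lower bound in Theorem 4.2 is of the same kind, and our upper bound uses a doubling rule as in [13].

We borrow three further ideas. Adapting a scale while recursing on the dimension comes from [2, 3]. Combining algorithms by exponential weights comes from [16]. Randomized recursion with polynomial total loss was used for layered graph traversal by Ramesh [17]; see also [18]. The recursion in [3] restricts the agent to a subspace that it knows. Under general dynamics the appropriate subspace depends on the future. We instead recurse on the dimension of a family of *comparators*, which the algorithm never sees.

## 3 Model and Preliminaries

Fix $n,p\ge1$ and $r>1$, and put $d=np$. Let $x_t=0$ for $t\le0$. At time $t=1,\dots,T$, the agent observes functions $f_t,g_t$, a linear map $L_t$ and a context $y_t$. It then chooses $x_t\in\mathbb R^n$ and pays

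$$F_t(x_{t-p:t})=f_t(x_t)+g_t(L_tx_{t-p:t}-y_t). \tag{1}$$

The horizon $T$ is unknown.

**Assumption 1.** Each $f_t:\mathbb R^n\to[0,\infty]$ is closed, convex and finite somewhere.

**Assumption 2.** Each $g_t$ is finite, even and convex, with $g_t(0)=0$ and $g_t(aw)\le a^rg_t(w)$ for $a\ge1$. Moreover, $g_t(L_t(0,\dots,0,x))>0$ for $x\ne0$.

Assumption 1 allows hard constraints. Assumption 2 allows powers of arbitrary norms, Huber costs, and their sums. Its last condition says that deviating from rest is not free. We call $(g_t,L_t)_{t\ge1}$ the *system*.

A typical term of $g_t$ penalizes $x_t-\sum_iC_{t,i}x_{t-i}-y_t$. Known growth of the hitting cost can be a term as well. For example, an $\alpha$-strongly convex cost with minimizer $v$ equals $\frac\alpha2\|x-v\|_2^2$ plus a nonnegative convex function.

### 3.1 Feedback Delay

Suppose that the context of a hitting cost $h(x_\tau-y)$ arrives at a time $t\le\tau+q$. Taking $p\ge q$, we make this cost a term of $g_t$, and we append $q$ steps to collect outstanding terms. A delayed cost that is only known to be $\alpha$-strongly convex and $\beta$-smooth can be replaced by its quadratic minorant. This loses a factor $\beta/\alpha$ in the upper bounds.

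### 3.2 Performance Metrics

Let $\mathrm{OPT}_t$ be the offline optimal cost of the first $t$ steps.

**Definition 1 (Competitiveness).** An algorithm is *$CR$-competitive* for a system if its expected cost is at most $CR\cdot\mathrm{OPT}_T$ for all $T$, $f_{1:T}$ and $y_{1:T}$.

**Definition 2 (Braking ratio).** The braking ratio of a system is

$$\Gamma=\max\left\{1,\ \sup_{k,\,e}\ \frac{\sum_{t=k+1}^{k+p}g_t(L_te_{t-p:t})}{\sum_{t=1}^{k}g_t(L_te_{t-p:t})}\right\}, \tag{2}$$

where $e$ ranges over the nonzero action sequences that vanish outside $\{1,\dots,k\}$.

## 4 RSS: The Design and Analysis

### 4.1 Recursive Scale Search

We first solve a relaxed problem in which the agent may revise its recent past at a price.

A *window* at time $t$ is a vector $z=x_{t-p:t}$ whose entries with nonpositive index are zero. Its *states* are $z^-=x_{t-p:t-1}$ and $z^+=x_{t-p+1:t}$. States have dimension at most $d$. A *path* $w$ on $(s,t]$ is an action sequence indexed by $s-p+1,\dots,t$. We write $w(\tau)$ for its state at time $\tau$, and $F(w)=\sum_{s<\tau\le t}F_\tau(w)$.

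Put $c_t=2^{1-r}g_t\circ L_t$, and define $c(w)$ in the same way. Assumption 2 gives

$$c_t(z-z')\le F_t(z)+F_t(z'). \tag{3}$$

A *gauge* is a finite, even, convex function $U\ge0$ that vanishes exactly at $0$ and satisfies $U(ax)\le a^rU(x)$ for $a\ge1$. Writing $*$ for convex conjugation, we define *transport* and *sharpening* by

$$\mathsf T_tU(x)=\min_{z:\,z^+=x}\big[U(z^-)+c_t(z)\big],\qquad \mathsf S_\Lambda U=\big((U^*-\Lambda)^+\big)^*.$$

Let $V_0$ be the gauge on the trivial state space at time $0$, and let $V_t=\mathsf T_tV_{t-1}$. Thus $V_t(x)$ is the least cost of building up the deviation $x$. In the relaxed problem, the agent outputs any window $z_t$ and pays

$$F_t(z_t)+V_{t-1}(z_t^--z_{t-1}^+). \tag{4}$$

We define procedures $\mathrm{RSS}_m(s,\xi,G,\Lambda)$ for $m=d+1,d,\dots,0$. Each starts at time $s$ in state $z_s^+=\xi$, with a gauge $G\ge V_s$ and a scale $\Lambda>0$. The procedure $\mathrm{RSS}_{d+1}$ acts greedily. For $m\le d$, time is divided into phases, and phases into blocks. The parameters $\omega,\eta,\epsilon,M,R_m$ depend only on $d$ and $r$, and are listed in Appendix A.1.

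**Phases.** A phase that starts at time $s$ with data $(\xi,G,\Lambda)$ uses

$$U_s=\mathsf S_\Lambda G,\qquad U_t=\mathsf T_tU_{t-1},\qquad \lambda=\epsilon\Lambda/M,\qquad \Delta=12^r\Lambda.$$

Its *leader* $b^t$ minimizes $F(b)$ over the paths on $(s,t]$ with $G(b(s)-\xi)\le\Lambda$. We take $b^s(s)=\xi$. Put

$$v_t=F(b^t),\qquad a_t=b^t(t),\qquad K_t=\{x:V_t(x-a_t)\le6^r\Lambda\}.$$

Each phase begins by opening a block.

**Blocks.** A block opened at time $\sigma$ takes a smallest net of $\{x:U_\sigma(x-a_\sigma)\le5^r\Lambda\}$ with $U_\sigma$-error at most $\eta\lambda/4$. For each net point $x$, it starts a *child* $\mathrm{RSS}_{m+1}(\sigma,x,U_\sigma,\eta\lambda/4)$. A child is discarded as soon as its cumulative relaxed cost exceeds $R_{m+1}\lambda$, or it outputs a window with $z_t^-\notin K_{t-1}$ or $z_t^+\notin K_t$.

> **Algorithm 1: Step $t$ of $\mathrm{RSS}_m$**
>
> 1. While $v_t>\epsilon\Lambda$, end the phase (*up*) and start a new one at time $t-1$ with data $(a_{t-1},U_{t-1},\omega\Lambda)$.
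> 2. Advance the children. If any survive, output the average of their windows, weighting a child of cumulative cost $C$ by $e^{-\eta C/\Delta}$.
> 3. If none survive, output the last window of $b^t$ and close the block. Suppose it is the $j$th block of the phase. If $j\lambda\ge v_t+\eta\epsilon\Lambda$, end the phase (*down*) and start a new one at time $t$ with data $(a_t,U_t,\Lambda/2)$. Otherwise open a new block.

The loop in line 1 terminates, since every state has a continuation of finite cost.

While $\mathrm{OPT}_t=0$, RSS follows the zero-cost path, which is unique by (3). At the first time $t_0$ with $\mathrm{OPT}_{t_0}>0$, it simulates $\mathrm{RSS}_0(0,0,V_0,\mathrm{OPT}_{t_0})$ from the beginning, and it uses those windows from then on. Its action $x_t$ is the last entry of $z_t$.

### 4.2 Analysis

Below, $C_r$ denotes a constant depending only on $r$.

**Theorem 4.1 (Characterization).** *For every system satisfying Assumption 2:*

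1. *RSS is $C_r(np)^{7r+3}\,\Gamma$-competitive.*
2. *No algorithm has competitive ratio below $\Gamma$, even if it is randomized and knows the whole system in advance.*

A polynomial factor is unavoidable. The cost $\|x_t-x_{t-1}\|$ has $\Gamma=1$ and optimal ratio $\Omega(n)$ [6].

We outline the proof, which is in the appendix. We show that $\mathrm{RSS}_m$ competes with any wide $m$-dimensional family of cheap paths. This is vacuous for $m=d+1$, and for $m=0$ it is ordinary competitiveness in the relaxed problem.

If the leader of a phase stays away from the family, the two together span a cheap family of dimension $m+1$. Some child competes with that family in each block, so the phase cannot end down. Hence a down phase normally moves the center toward the family, while an up phase normally shows that the family has paid. Sharpening controls the accumulated effect of moving the center, although $V_t$ has no triangle inequality. Each level loses a factor $1+1/d$ and a polynomial additive term.

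**Robustness and consistency.** Suppose that the agent also receives an ML prediction $\tilde x_t$ before acting. It is *$a$-consistent* if it always pays at most $a$ times the cost of the predictions. It is *$b$-robust* if it is $b$-competitive for all predictions.

**Theorem 4.2 (Price of robustness).** *For every system satisfying Assumption 2, some deterministic algorithm is both $C_rp^{r-1}\Gamma$-consistent and $C_r(np)^{7r+3}\Gamma$-robust. No algorithm with finite robustness has consistency below $\Gamma$, even when consistency is required only for offline optimal predictions.*

## 5 Examples

Norms below are arbitrary unless specified. In each example, $\Gamma$ is the optimal ratio up to the factor in Theorem 4.1. We omit the maximum with $1$.

**Time-varying dynamics.** Take the cost $\|x_t-C_tx_{t-1}-y_t\|^a$ with $a\ge1$, and put $\Pi_{k,s}=C_{k+1}\cdots C_{s+1}$. Substituting $u_s=e_s-C_se_{s-1}$ in (2) gives

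$$\Gamma=\sup_{k,u}\frac{\|\sum_{s\le k}\Pi_{k,s}u_s\|^a}{\sum_{s\le k}\|u_s\|^a}.$$

For $a=1$, this is $\sup\|\Pi_{k,s}\|$. For the squared Euclidean norm, it is $\sup_k\|\sum_s\Pi_{k,s}\Pi_{k,s}^\top\|$.

**General profiles.** Take the cost $\varphi(\|x_t-x_{t-1}-y'_t\|)+\psi(\|x_t-y_t\|)$ with convex profiles of growth at most $r$. Up to a factor $2^r$,

$$\Gamma\approx\sup_{a>0,\ j\in\mathbb N}\frac{\varphi(a)}{j\,[\varphi(a/j)+\psi(a)]}.$$

A linear ramp of length $j$ gives the lower bound. For the upper bound, put $a=\|e_k\|$, take the least $j$ with $\|e_{k-j}\|\le a/2$, and apply Jensen's inequality. For $0<\alpha\le1$, we obtain the following values.

| $\varphi(a)$ | $\psi(a)$ | $\Gamma$ |
|---|---|---|
| $a$ | any | $\Theta(1)$ |
| $a^r$ | $\alpha a^r$ | $\Theta(\alpha^{1/r-1})$ |
| $a^2$ | $\alpha a$ | $\infty$ |
| Huber | $\alpha a$ | $\Theta(\alpha^{-1/2})$ |

The second row extends the $\alpha^{-1/2}$ rate of [7] to every norm and power.

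**Delay with unstable dynamics.** Take the cost $\|x_t-ax_{t-1}-y'_t\|^r+\|x_{t-q}-y_t\|^r$ with fixed $a>1$. With unit build-up cost, we have $\|e_{k-q+i}\|=O(a^i)$. A single impulse at time $k-q+1$ attains this order. Hence $\Gamma=\Theta(a^{rq})$.

## 6 Conclusion

For SOCO with symmetric convex memory costs, a single surprise is the worst case up to a polynomial factor. The braking ratio decides whether a robust expert exists, how competitive it can be, and what it costs to robustify ML predictions.

**Limitations and future work.** RSS is not computationally efficient, and the exponent $7r+3$ is unlikely to be optimal. Our memory costs are convex, so they exclude the nonlinear dynamics of [1]. Some restriction is necessary here: with nonlinear contractions $\delta_t$, the cost $\|x_t-\delta_t(x_{t-1})\|$ admits no competitive algorithm, even in the plane [19]. It would be interesting to identify the nonlinear systems for which the characterization survives.

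## A Proofs of the Theorems in Section 4

### A.1 Parameters and Technical Lemmas

Set

$$\kappa=(2r)^{r-1},\qquad \nu=\frac1{2\kappa(2r+5)},\qquad A=\kappa(2/\nu)^r,\qquad \omega=(6A)^r.$$

Let $\theta>0$ be sufficiently small in terms of $r$, and set

$$\eta=\frac{\theta^2}d,\qquad \mu_0=\frac{\eta^2}6,\qquad \epsilon=\frac{(\mu_0/A)^r}{10},\qquad M=\frac{(d/\eta)^r}{\theta\epsilon}.$$

The standard volume bound shows that each net has at most $N=(12\cdot5^rM/(\eta\epsilon))^d$ points. Finally, set

$$Q=\frac{10\cdot12^rM\ln N}\eta,\qquad R_{d+1}=0,\qquad R_m=\Big(1+\frac1d\Big)R_{m+1}+\frac Q{\theta\epsilon}.$$

Then $R_0\le C_rd^{6r+3}\ln(2d)$.

For a gauge $U$ and $a\in[0,1]$, we have $a^rU(x)\le U(ax)\le aU(x)$. Also, $U^{1/r}$ is subadditive, as one sees by optimizing $a$ in

$$U(x+y)\le a^{1-r}U(x)+(1-a)^{1-r}U(y).$$

By conjugation, the growth condition is equivalent to

$$U^*(a\ell)\le a^{r/(r-1)}U^*(\ell)\qquad(0<a\le1). \tag{5}$$

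These facts hold for $c_t$ too.

Transport preserves gauges by Assumption 2. Sharpening preserves them by (5), and $U\le\mathsf S_\Lambda U\le U+\Lambda$. In particular, every gauge used at time $t$ dominates $V_t$.

When $U^*(\ell)<\infty$, define

$$I_U(\ell)=\int_0^1U^*(a\ell)\,\frac{da}{a^2}.$$

By (5), $0\le I_U(\ell)\le(r-1)U^*(\ell)$.

**Lemma A.1.**

*(a) Let $U'=\mathsf T_tU$ and $\zeta(z)=\ell'(z^+)-\ell(z^-)$. Then*

$$U'^*(\ell')\le U^*(\ell)+c_t^*(\zeta),\qquad I_{U'}(\ell')\le I_U(\ell)+(r-1)c_t^*(\zeta)$$

*whenever the right sides are defined and finite. If $U'^*(\ell')<\infty$, some $\ell$ gives equality in the first bound.*

*(b) If $U^*(\ell)<\infty$ and $U(x)\le\Lambda$, then*

$$|\ell(x)|\le2\Lambda+2\big(I_U(\ell)-I_{\mathsf S_\Lambda U}(\ell)\big).$$

*Proof.* (a) We have $U'^*(\ell')=\sup_z[\ell'(z^+)-U(z^-)-c_t(z)]$. The first bound and its equality case are Fenchel duality for finite convex functions. For the second, apply the first to $(a\ell,a\ell')$ and integrate.

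(b) The difference of the two integrals is $\int_0^1\min\{U^*(a\ell),\Lambda\}\,a^{-2}da$. We may assume $h=|\ell(x)|>2\Lambda$. For $a\ge2\Lambda/h$, we have $U^*(a\ell)\ge ah-\Lambda\ge\Lambda$. Thus the difference is at least $h/2-\Lambda$. ∎

The next lemma replaces the triangle inequality.

**Lemma A.2.** *Each gauge $U$ has a convex potential $\Phi_U$ such that $U/\kappa\le\Phi_U\le U$ and*

$$\Phi_{\mathsf T_tU}(z^+)\le\Phi_U(z^-)+c_t(z),$$

$$\Phi_{\mathsf S_\Lambda U}(x+x')\le\Phi_U(x)+(2r+2)\Lambda\qquad\text{whenever }U(x')\le\Lambda.$$

*Proof.* Define

$$\Phi_U(x)=\sup_{\ell:\,U^*(\ell)<\infty}\big[\ell(x)-2rU^*(\ell)+2I_U(\ell)\big].$$

The bounds on $I_U$ give $2rU(x/2r)\le\Phi_U(x)\le U(x)$.

For transport, take $\ell'$ and the $\ell$ giving equality in Lemma A.1(a). The bracket for $\ell'$ is then at most $\Phi_U(z^-)+\zeta(z)-2c_t^*(\zeta)\le\Phi_U(z^-)+c_t(z)$.

For sharpening, bound $\ell(x')$ by Lemma A.1(b), and use $(\mathsf S_\Lambda U)^*\ge U^*-\Lambda$. ∎

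**Lemma A.3.** *Consider a phase of $\mathrm{RSS}_m$ that serves the steps in $(s,t]$ and opens $j$ blocks. Then*

$$U_\tau(b^t(\tau)-a_\tau)\le4^r\Lambda\qquad(s\le\tau\le t), \tag{6}$$

$$j\lambda\le v_t+2\eta\epsilon\Lambda\le2\epsilon\Lambda. \tag{7}$$

*Its relaxed cost is at most $(1+\eta)R_{m+1}(v_t+2\eta\epsilon\Lambda)+Q\Lambda$.*

*Proof.* The leaders $b^t$ and $b^\tau$ start in the same $G$-ball, and each costs at most $\epsilon\Lambda$. By (3), the left side of (6) is at most $2^r\Lambda+\Lambda+2\epsilon\Lambda\le4^r\Lambda$. Inequality (7) follows from line 3, the monotonicity of $v_\tau$, and $\lambda\le\eta\epsilon\Lambda$.

By (6) and the discarding rule, every output at a step $\tau$ has $z_\tau^-\in K_{\tau-1}$ and $z_\tau^+\in K_\tau$. The current state also lies in $K_s$ when a phase starts. Indeed, an up move enlarges this set, and after a down move the current state is its center. Hence each revision costs at most $\Delta$.

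Within a block, let $W_\tau$ be the total weight of the survivors, $\pi_\tau$ the normalized weights, and $l_\tau=\ln(W_{\tau-1}/W_\tau)$. By Jensen's inequality, the $\pi_\tau$-average of the children's costs at step $\tau$ is at most $\Delta l_\tau/\eta$. Since $\pi_{\tau-1}\ge e^{-l_\tau}\pi_\tau$, the two distributions can be coupled to differ with probability at most $l_\tau$. By convexity, a step served by line 2 costs at most $(1+1/\eta)\Delta l_\tau$, plus $\Delta$ if it is the first step of the block.

Over these steps, $\sum l_\tau\le\ln N+\eta R_{m+1}\lambda/\Delta$. A step served by line 3 costs at most $2\Delta$. So the block costs at most $(1+\eta)R_{m+1}\lambda+5\Delta\ln N/\eta$. Multiply by $j$ and use (7), which gives $j\le2M$. ∎

### A.2 Competing with a Family of Paths

**Lemma A.4.** *Run $\mathrm{RSS}_m(s,\xi,G,\Lambda)$ on $(s,T]$, and put $\bar G_t=\mathsf T_t\cdots\mathsf T_{s+1}G$. Let $w$ be a path on $(s,T]$, and let $E$ be an $m$-dimensional linear space of such paths with a norm $|\cdot|_E$. Put $\gamma_t=\sup_{|e|_E\le1}F_t(w+e)$. Suppose that, for some finite $\gamma$,*

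$$G(w(s)-\xi)\le\Lambda,\qquad \Lambda+\sum_t\gamma_t\le\gamma,\qquad \bar G_T(e(T))\ge M\gamma\ \text{ whenever }|e|_E=1.$$

*Then the relaxed cost is at most $R_m\gamma$. Moreover, every output satisfies*

$$V_{t-1}(z_t^--w(t-1))\le\gamma/\epsilon^2,\qquad V_t(z_t^+-w(t))\le\gamma/\epsilon^2.$$

*Proof.* The hypothesis makes $e\mapsto e(T)$ injective, so it cannot hold for $m=d+1$. Let $m\le d$ and assume the lemma for $m+1$. In this proof, $O(\cdot)$ hides constants that depend on $r$ but **not** on $\theta$.

Let phase $i$ start at time $s_i$ with data $(\xi_i,G_i,\Lambda_i)$. Let $\gamma^{(i)}$ be the sum of $\gamma_t$ over the steps it serves. Let $\|\cdot\|_i$ be the norm with unit ball $\{G_i\le\Lambda_i\}$. Note that $G_i\ge\bar G_{s_i}$. Call $w'\in w+E$ *admissible* if $|w'-w|_E\le1$.

Put $B=\gamma/(\theta\epsilon)$. Fix $k$ such that

$$\Lambda_1+\dots+\Lambda_k\le B. \tag{8}$$

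This holds for $k=1$. We will improve the right side to $O(\theta B)$, which extends (8) to all phases.

**Step 1: The centers stay close to $w$.** Write $\Phi_i(w')=\Phi_{G_i}(w'(s_i)-\xi_i)$. Let $i<k$, and let $b$ be the leader of phase $i$ at time $s_{i+1}$. Then $b(s_{i+1})=\xi_{i+1}$ and $F(b)\le\epsilon\Lambda_i$.

Apply Lemma A.2 first with $x'=\xi_i-b(s_i)$, and then along the path $w'-b$. For admissible $w'$, this gives

$$\Phi_{i+1}(w')\le\Phi_i(w')+\gamma^{(i)}+(2r+3)\Lambda_i. \tag{9}$$

Consequently,

$$G_i(w(s_i)-\xi_i)=O(B)\qquad(i\le k). \tag{10}$$

**Step 2: Coordinates along $E$.** We construct seminorms $P_t$ on the states such that

$$P_t(e(t))\ge|e|_E,\qquad P_t(x)\le2\eta\Big(1+\frac{\bar G_t(x)}B\Big),\qquad \sum_{i\le k}h_i\le4r\eta, \tag{11}$$

where $h_i=\max_{\|x\|_i\le1}P_{s_i}(x)$.

By Auerbach's lemma, there are linear functionals $\varphi_1,\dots,\varphi_m$ on $E$ with $\max_l|\varphi_l(e)|\le|e|_E\le\sum_l|\varphi_l(e)|$. Let $\|\cdot\|_0$ have unit ball $\{\bar G_T\le B\}$. Since $M\gamma=(d/\eta)^rB$, we have $\|e(T)\|_0\ge(d/\eta)|e|_E$. The Hahn–Banach theorem gives functionals $\ell_T^l$ with

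$$\ell_T^l(e(T))=(Bd/\eta)\,\varphi_l(e),\qquad |\ell_T^l|\le B\|\cdot\|_0\le B+\bar G_T.$$

Thus $\bar G_T^*(\ell_T^l)\le B$. Using the equality case of Lemma A.1(a) backward in time, we obtain $\ell_t^l$ and $\zeta_t^l$ with

$$\bar G_t^*(\ell_t^l)+\sum_{\tau>t}c_\tau^*(\zeta_\tau^l)\le B\qquad(s\le t\le T). \tag{12}$$

Set $P_t=\frac{2\eta}{Bd}\sum_l|\ell_t^l|$. The second bound in (11) follows from (12).

If $|e|_E=1$, then $c(e)\le2\gamma\le B$ by (3). Hence (12) gives $|\ell_T^l(e(T))-\ell_t^l(e(t))|\le2B$, and so $P_t(e(t))\ge2-4\eta\ge1$. This is the first bound.

For the third, follow $I_U(\ell_t^l)$ as $U$ runs through the gauges of the algorithm. By Lemma A.1(a) and (12), its initial value and its increases total at most $(r-1)B$. Since it is nonnegative, the same bound holds for its decreases at sharpenings. Lemma A.1(b) and (8) now give $\sum_{i\le k}\max_{\|x\|_i\le1}|\ell_{s_i}^l(x)|\le2rB$. This proves (11).

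By (10) and (11), every $w'\in w+E$ satisfies

$$|w'-w|_E\le P_{s_i}(w'(s_i)-\xi_i)+O(\eta). \tag{13}$$

In particular, $w'$ is admissible if it minimizes $\Phi_i$ over $w+E$, or if $\|w'(s_i)-\xi_i\|_i\le1$. In both cases $G_i(w'(s_i)-\xi_i)=O(B)$, so the right side of (13) is $O(\eta)$.

**Step 3: Each phase is charged or contracts the distance.** Put

$$\mathrm{dist}_i=\min_{w'\in w+E}\|w'(s_i)-\xi_i\|_i,\qquad \rho_i=\max\{1,\mathrm{dist}_i\}.$$

Call a phase $i<k$ *charged* if

$$\gamma^{(i)}\ge\rho_i\epsilon\Lambda_i/\eta\qquad\text{or}\qquad\rho_i(h_i+h_{i+1})>1/26.$$

We claim that

$$\mathrm{dist}_{i+1}\le\rho_i/A\qquad\text{if phase }i\text{ is not charged}. \tag{14}$$

Write $\rho=\rho_i$, $\Lambda=\Lambda_i$ and $t=s_{i+1}$, and let $b=b^t$. Let $w'$ attain $\mathrm{dist}_i$. By (13), $|w'-w|_E\le1/2$. On this phase, the path $u=w'-b$ has $\|u(s_i)\|_i\le2\rho$ and $c(u)\le2\rho\Lambda$. Therefore $U_\tau(u(\tau)/2\rho)\le3\Lambda$, and

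$$U_\tau\big(u(\tau)/(6\rho)\big)\le\Lambda\qquad(s_i\le\tau\le t). \tag{15}$$

If the phase ends up, then $\Lambda_{i+1}=(6A)^r\Lambda$. So (15) gives $\|u(t)\|_{i+1}\le\rho/A$, as claimed.

Suppose that it ends down and that $\mathrm{dist}_{i+1}>\rho/A$. Now (15) gives $\|u(t)\|_{i+1}\le12\rho$. Put $\mu=\mu_0/\rho$, and on this phase define

$$w''=b+2\mu u,\qquad E'=\mathbb Ru\oplus E,\qquad |au+e|_{E'}=\max\Big\{\frac{|a|}\mu,\ \frac{\|e(t)\|_{i+1}}{13\mu_0}\Big\}.$$

The space $E'$ has dimension $m+1$, by (11) and because $\mathrm{dist}_{i+1}>0$. We check three properties of this family.

*It is cheap.* Let $|au+e|_{E'}\le1$ and $\mu'=2\mu+a\in[\mu,3\mu]$. Then

$$w''+au+e=(1-\mu')b+\mu'(w'+e/\mu').$$

Since $|e/\mu'|_E\le13\rho h_{i+1}\le1/2$, the path $w'+e/\mu'$ is admissible. So the family costs at most $\gamma'_\tau=F_\tau(b)+3\mu\gamma_\tau$ at step $\tau$. As the phase is not charged,

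$$\sum_\tau\gamma'_\tau\le v_t+\eta\epsilon\Lambda/2\le2\epsilon\Lambda. \tag{16}$$

*It is wide.* Let $e'=au+e$ have norm $1$. If $|a|=\mu$, then $\|e'(t)\|_{i+1}\ge\mu\,\mathrm{dist}_{i+1}\ge\mu_0/A$. Otherwise, $\|e'(t)\|_{i+1}\ge13\mu_0-12\mu_0$. In both cases, $U_t(e'(t))\ge(\mu_0/A)^r\Lambda/2=5\epsilon\Lambda$. Also $c(e')\le4\epsilon\Lambda$, by (3) and (16). Hence

$$U_\tau(e'(\tau))\ge\epsilon\Lambda=M\lambda\qquad(s_i\le\tau\le t).$$

In particular, $E'$ keeps its dimension when restricted to a block.

*The nets cover its center.* By (15), $U_\tau(w''(\tau)-b(\tau))\le\Lambda$. With (6), this gives $U_\tau(w''(\tau)-a_\tau)\le5^r\Lambda$.

Suppose that some block $(\sigma,\tau]$ has $\sum_{\sigma<l\le\tau}\gamma'_l\le(1-\eta/4)\lambda$. Apply the induction hypothesis, with $\gamma=\lambda$, to the child whose net point approximates $w''(\sigma)$. That child pays at most $R_{m+1}\lambda$. Its states differ from those of $w''$ by at most $\lambda/\epsilon^2\le\Lambda$ in $V$, so they stay in the sets $K_l$. It therefore survives the block, which is impossible.

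Thus each of the $j$ blocks violates that inequality. Summing and using (16), we get $j(1-\eta/4)\lambda<v_t+\eta\epsilon\Lambda/2$. By (7), this implies $j\lambda<v_t+\eta\epsilon\Lambda$, contrary to the rule for ending down. This proves (14).

**Step 4: Far phases have small total scale.** Call phase $i$ *far* if $\rho_i>1$, and *near* otherwise. Phase 1 is near. Define

$$D_i=\max\Big\{\Lambda_i,\ \min_{w'\in w+E}G_i(w'(s_i)-\xi_i)\Big\},\qquad \phi_i=\min_{w'\in w+E}\Phi_i(w').$$

Then $\rho_i\Lambda_i\le D_i\le\rho_i^r\Lambda_i$ and $\phi_i\le D_i=O(B)$. Far phases also satisfy $D_i\le\kappa\phi_i$. The quantity $\chi_i=(\Lambda_i^{r-1}D_i/\rho_i)^{1/r}$ therefore satisfies

$$\Lambda_i\le\chi_i\le\min\{\rho_i\Lambda_i,\ D_i/\rho_i\}.$$

For a charged phase, $\chi_i\le\eta\gamma^{(i)}/\epsilon+26D_i(h_i+h_{i+1})$. By (11), these values sum to $O(\eta B)$.

Let $J=\{i<k:\text{phase }i+1\text{ is far}\}$, and let $i\in J$ be uncharged. By (14), $\rho_i\ge A\rho_{i+1}$, so phase $i$ is far. There are two cases.

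- If $\phi_{i+1}\ge\phi_i/2$, then $D_{i+1}\ge D_i/(2\kappa)$. Since $\Lambda_{i+1}\ge\Lambda_i/2$, we get $\chi_{i+1}^r\ge A\chi_i^r/(2^r\kappa)$. That is, $\chi_i\le\nu\chi_{i+1}$.
- Otherwise, $\chi_i\le\kappa\phi_i/A\le\nu(\phi_i-\phi_{i+1})$.

Split $J$ into maximal intervals $\{i_0,\dots,i_1-1\}$. Each phase $i_0$ is near, so $\phi_{i_0}\le\chi_{i_0}$. Each phase $i_1$ is far, so $\chi_{i_1}\le\kappa\phi_{i_1}$. Put

$$X=\sum_{i\in J}\chi_i,\qquad Y=\sum_{\text{intervals}}\phi_{i_1}+\sum_{i\in J}(\phi_i-\phi_{i+1})^+.$$

Minimizers of $\Phi_i$ are admissible, so (9) applies to $\phi_i$. Telescoping gives

$$Y=\sum_{\text{intervals}}\phi_{i_0}+\sum_{i\in J}(\phi_{i+1}-\phi_i)^+\le\gamma+(2r+4)X.$$

The two cases and the bound for charged phases give $X\le O(\eta B)+\nu(X+\kappa Y)$. We chose $\nu$ so that $\nu(1+\kappa(2r+4))\le1/2$. Since $\gamma\le\eta B$, it follows that $X=O(\eta B)$. Hence

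$$\sum_{i\le k,\ i\text{ far}}\Lambda_i\le\omega X=O(\eta B). \tag{17}$$

**Step 5: The total scale.** Suppose that a near phase $i<k$ is ended up by step $t$. An admissible path is feasible for its leader problem, so $\epsilon\Lambda_i<\gamma^{(i)}+\gamma_t$. Thus $\Lambda_i<2\gamma^{(i)}/\epsilon$ or $\Lambda_i<2\gamma_t/\epsilon$. Phases ended up by the same step have geometrically increasing scales. The near phases that end up therefore have total scale at most $6\gamma/\epsilon$.

Since each down move halves the scale, (17) yields

$$\sum_{i\le k}\Lambda_i\le2\Lambda_1+2\omega\sum_{i<k,\ i\text{ ends up}}\Lambda_i=O(\gamma/\epsilon+\eta B)=O(\theta B).$$

As $\Lambda_{k+1}\le\omega\Lambda_k$ and $\theta$ is small, (8) holds for $k+1$. By induction, (8), (10) and (17) hold for the whole run.

**Step 6: The cost and the states.** The final leader of a phase costs at most $\gamma^{(i)}$ if the phase is near, and at most $\epsilon\Lambda_i$ in any case. By Lemma A.3, (8) and (17), the total relaxed cost is at most

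$$(1+\eta)R_{m+1}\big(\gamma+O(\eta\epsilon B)\big)+QB.$$

Since $\eta\epsilon B=\theta\gamma/d$, this is at most $R_m\gamma$ for small $\theta$.

Finally, at any time $t$ of phase $i$, (3) and (10) give

$$V_t(a_t-w(t))\le G_i(b^t(s_i)-w(s_i))+\epsilon\Lambda_i+\gamma=O(B).$$

Every output state lies in some $K_t$, so it differs from $w(t)$ by $O(B)\le\gamma/\epsilon^2$ in $V_t$. ∎

### A.3 Proof of Theorem 4.1

**The relaxed problem.** For $t\ge t_0$, apply Lemma A.4 with $m=0$, an optimal path $w$ for horizon $t$, and $\gamma=2\,\mathrm{OPT}_t$. By the state bound and (3), the extra revision at time $t_0$ costs at most $C_r\mathrm{OPT}_{t_0}/\epsilon^2$. So there is $R\le C_rd^{6r+3}\ln(2d)$ such that, for every $t$:

$(\star)$ The relaxed cost of RSS through step $t$ is at most $R\cdot\mathrm{OPT}_t$. Both states of $z_t$ differ from those of an optimal path for horizon $t$ by at most $R\cdot\mathrm{OPT}_t$ in $V$.

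**From windows to actions.** Consider any relaxed solution, and let $x_t$ be the last entry of $z_t$. For $1\le k<T$, let $e^k$ be a path on $(0,k]$ that attains $V_k(z_{k+1}^--z_k^+)$, extended by zero actions after time $k$. Put $e^k=0$ for $k\le0$. Adding the successive revisions of each entry gives

$$z_t-x_{t-p:t}=\sum_{k=t-p}^{t-1}e^k_{t-p:t}.$$

The last entry of this vector is zero. Hence Assumption 2 implies

$$F_t(x_{t-p:t})\le(p+1)^{r-1}\Big[F_t(z_t)+\sum_{k=t-p}^{t-1}g_t(L_te^k_{t-p:t})\Big].$$

By (2), $\sum_{t>k}g_t(L_te^k_{t-p:t})\le2^{r-1}\Gamma\,V_k(z_{k+1}^--z_k^+)$. Summing over $t$, we obtain

$$\text{actual cost}\le(2p+2)^{r-1}\,\Gamma\cdot\text{relaxed cost}. \tag{18}$$

Together with $(\star)$ and $p\le d$, this proves part 1.

**The lower bound.** Fix $k$ and $e$ as in (2), and draw a uniform sign $\varsigma$. For $t\le k$, set $f_t=0$ and $y_t=0$. For $k<t\le k+p$, let $f_t$ force $x_t=0$, and set $y_t=\varsigma L_te_{t-p:t}$.

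The sequence $\varsigma e$ pays the denominator of (2). The online actions through time $k$ are independent of $\varsigma$, and the later ones must be zero. Since $g_t$ is even and convex, the expected online cost is at least the numerator. This proves part 2. ∎

### A.4 Proof of Theorem 4.2

Let $\mathrm{ML}_t$ be the cumulative cost of the predictions. Let $\Theta_t$ be $R\cdot\mathrm{OPT}_t$ rounded up to an integer power of two, with $\Theta_t=0$ if $\mathrm{OPT}_t=0$. In the relaxed problem, output the predicted window if $\mathrm{ML}_t\le\Theta_t$, and the window of RSS otherwise.

Put $H=\min\{\mathrm{ML}_T,\Theta_T\}$. Apart from revisions at switches, each source contributes at most $H$, as one sees at the last step where it is used. We bound the switches using (3) and $(\star)$.

- A switch to RSS at step $t$ costs at most $C_r\Theta_t$, and $\Theta_t\le H$. There is at most one such switch for each value of $\Theta_t$.
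- A switch to the predictions at step $t$ costs at most $C_r\mathrm{ML}_{t-1}$, and $\mathrm{ML}_{t-1}\le H$. For successive such steps $t<t'$, we have $\mathrm{ML}_{t-1}\le\Theta_t<\mathrm{ML}_{t'-1}$. So these values lie in distinct dyadic intervals.

Both sums are geometric, so the relaxed cost is at most $C_rH$. Inequality (18) gives both guarantees.

For the lower bound, take the instance from Appendix A.3 with $\varsigma=1$, and let the predictions be offline optimal. The instance could end at time $k$, when its optimum is zero. A finitely robust algorithm must therefore play $x_1=\dots=x_k=0$ almost surely. It then pays at least the numerator of (2), while the predictions pay at most the denominator. ∎
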